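# Approximating global quadratic optimization with a fixed number of alternating stages

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study problems in which a maximizer and a minimizer choose vectors from Euclidean unit balls of dimension at most $n$ in $k$ stages. The payoff is a function, Lipschitz in the maximum norm, of $m$ possibly nonconvex quadratics with coefficients of bounded spectral norm. For fixed $k$ and $\epsilon$, we compute the value within additive error $\epsilon$ in time $m^{O(\ln n)}$. The logarithm in the exponent is necessary when the payoff function is given by an oracle. The proof eliminates each quantifier by substituting affine rules from a list prepared in advance.

The same time bound holds for quadratic min–max problems over well-rounded sets defined by convex non-homogeneous quadratic constraints, with feasible moves and error relative to the range of the objective. If the number of constraints is also fixed, roundness is not needed and the time is polynomial.

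**Key words.** Quadratic programming, min–max optimization, quantifier elimination, approximation scheme

## 1 Introduction

Consider $k$ decisions $x_1,\dots,x_k$, taken one after another, and the multistage problem

$$\text{(MP)}\qquad v^*:=\operatorname*{opt}_{x_1\in\mathbb B}\ \cdots\ \operatorname*{opt}_{x_k\in\mathbb B}\ F\big(q_1(z),\dots,q_m(z)\big),\qquad z=(x_1;\dots;x_k).$$

Each "opt" is either max or min, each $x_j$ has dimension at most $n$, and $\mathbb B$ is the closed Euclidean unit ball of the appropriate dimension. The functions $q_i(z)=z^TQ_iz+2c_i^Tz+d_i$ are given, with $Q_i$ symmetric, and $F$ can be evaluated. We assume

$$\|Q_i\|\le1,\qquad \|c_i\|\le 1,\qquad |F(\xi)-F(\xi')|\le\max_i|\xi_i-\xi_i'|, \tag{1}$$

where $\|\cdot\|$ is the Euclidean or spectral norm. These conditions fix the units in which errors are measured. Nothing is assumed about convexity or rank.

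With $k=1$ and $F=\min_i\xi_i$, (MP) is the feasibility problem for a system of quadratic inequalities on a ball. Further stages express robust decisions, recourse after an adversary has moved, and containment between projections of quadratically defined sets. Taking for $F$ a circuit of maxima and minima gives any first-order sentence with non-strict quadratic atoms, no negations, and $k$ blocks of quantifiers over balls.

The earlier work closest to ours is the following.

- Ye [28] maximizes a convex quadratic form subject to $\|A_ix+b_i\|^2\le1$, $i=1,\dots,m$. Extending the rounding of Nemirovski, Roos and Terlaky [20], he obtains a ratio of order $(1-\max_i\|b_i\|)^2/\ln(mn)$. Other ratios appear in [13, 17, 26, 29]. These results concern one stage.
- For one stage and fixed $m$, Barvinok [5], Grigoriev and Pasechnik [16] and Bienstock [8] give polynomial algorithms, with a degree that grows with $m$.
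- Deligkas et al. [11] give a quasi-polynomial scheme for existential sentences over the convex hull of an explicit list of points. Gay et al. [15] use a dimension-free estimate to place the pure-state consistency problem, an existential quadratic system on a sphere, in QMA.
- For several stages, Renegar's algorithm [22] is exact but exponential in $n$. Gao, Avigad and Clarke [14] allow an additive error and obtain bounds in the polynomial hierarchy. Affine decision rules [6] are tractable for many linear problems, but can lose a polynomial factor [7].
- Argoty [2] proves quantifier elimination, in continuous logic, for a Hilbert space with a representation of a $C^*$-algebra. This is a qualitative antecedent of our result, with no complexity bound.

We know of no earlier approximation scheme for (MP) with $k\ge2$ whose running time is subexponential in $n$. In this paper we approximate $v^*$ within $\epsilon$, deterministically, in time

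$$(2m)^{\Gamma\ln 2n},\qquad \Gamma=(2/\epsilon)^{C^k},$$

where $C$ is an absolute constant (Theorem 2). Thus, for fixed $k$ and $\epsilon$, alternation changes only the constant in the exponent. Section 7 shows that the factor $\ln n$ is needed already for $k=1$ when $F$ is given by an oracle, and is nearly needed for explicit $F$ under a standard hypothesis. Section 6 treats multistage problems over the feasible sets of [28]. The constant $\Gamma$ is very large, and we make no claim of practicality.

The main step is Theorem 1. It constructs a list of affine maps such that, whatever has been played so far, any move can be imitated on all the quadratics by some map in the list. The number of slopes in the list is polynomial in $m$ and independent of the dimension.

Several tools are borrowed. Eliminating a quantifier by substituting test terms is due to Weispfenning [27]. Rounding a relaxation by making it close to rank one appears in [4], and rounding by random signs in [20, 28]. We also use sparse nets of matrices as in [9], sparse Gibbs states as in [18], and the random product formula of Campbell [10].

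We count arithmetic operations on real numbers. An eigendecomposition, a matrix exponential, or the solution of a semidefinite program to the stated tolerance is charged polynomial time. An evaluation of $F$ counts as one operation. Constants hidden by $O(\cdot)$ in Sections 2–5 are absolute.

Besides the Hoeffding and Golden–Thompson inequalities, we use three standard facts.

- **Maurey's lemma** [21]. A point in the convex hull of vectors of norm at most $R$ is within $R/\sqrt T$ of an average of $T$ of them, repetitions all## owed.
- **Matrix Hoeffding inequality** [25]. If $X_1,\dots,X_s$ are independent symmetric $n\times n$ matrices with mean zero and $\|X_l\|\le2$, then $\Pr(\|s^{-1}\sum X_l\|\ge\zeta)\le2n\exp(-s\zeta^2/32)$.
- **Hanson–Wright inequality** [23]. For a vector $\xi$ of independent random signs and an absolute constant $c>0$,
$$\Pr(|\xi^TD\xi-\operatorname{tr}D|>t)\le2\exp\big(-c\min\{t^2/\|D\|_F^2,\ t/\|D\|\}\big).$$

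## 2 Positive Semi-Definite Relaxation

Sections 2–4 deal with a single stage. The vector $x\in\Re^p$ stands for the earlier moves, and $y\in\Re^n$ for the present one. We wish to preserve the values of

$$f_i(x,y):=y^TH_iy+2y^Th_i(x),\qquad h_i(x):=G_ix+c_i,\qquad i=1,\dots,M,$$

where $H_i$ is symmetric and $\|H_i\|,\|G_i\|,\|c_i\|\le1$. Thus $\|h_i(x)\|\le2$ on $\mathbb B$.

We assume that the list contains $\|y\|^2$ and is closed under negation. Any list of $M_0$ functions can be enlarged to such a list with at most $2M_0+2$ members.

Let $\mu$ be the number of distinct pairs $(H_i,G_i)$, so $2\le\mu\le M$. We must keep $\mu$ and $M$ apart, because $M$ will later be far larger than $\mu$. Let $\mathcal H$ be the set of the matrices $H_i$. Fix $0<\eta\le1/2$, and put

$$\nu:=\min\{\mu,\ln2n\},\qquad \tau:=\frac{\eta^2}{\ln 8M},\qquad \mathcal S:=\{\Sigma:\ 0\preceq\Sigma\preceq\tau I,\ \operatorname{tr}\Sigma\le2\}.$$

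A set is *constructed efficiently* if the time taken is polynomial in $n$, $p$, $M$, $1/\eta$ and the stated bound on its size.

Fix $x,y\in\mathbb B$. If $y$ is replaced by a random vector with mean $u$ and covariance $\Sigma$, the expected change in $f_i$ is

$$e_i(u,\Sigma):=f_i(x,u)+\langle H_i,\Sigma\rangle-f_i(x,y),$$

where $\langle H,\Sigma\rangle=\operatorname{tr}(H\Sigma)$. Our relaxation is

$$\text{(R)}\qquad\begin{array}{ll}\text{Minimize}&\max_i e_i(u,\Sigma)+\eta\|u\|^2\\ \text{Subject to}&0\preceq\Sigma\preceq\tau I.\end{array}$$

Without the penalty and the upper bound on $\Sigma$, this is the usual semidefinite relaxation in the variables $u$ and $uu^T+\Sigma$. Problem (R) is not convex, but we never solve it. We only need the form of its solutions.

**Proposition 1** *For any $x,y\in\mathbb B$ there are a vector $u$ with $\|u\|^2\le2$, a matrix $\Sigma\in\mathcal S$, and a probability vector $\lambda$ such that, with $H=\sum\lambda_iH_i$ and $h=\sum\lambda_ih_i(x)$,*

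(a) $|e_i(u,\Sigma)|\le\eta$ *for all $i$;*

(b) $(H+\eta I)u+h=0$;

(c) *$H$ has at most $2/\tau$ negative eigenvalues.*

**Proof.** Since $\|y\|^2$ is in the list, the objective of (R) is coercive, and a minimizer $(u,\Sigma)$ exists. The point $(y,0)$ has value at most $\eta$, so $e_i(u,\Sigma)\le\eta$ for all $i$. Closure under negation gives (a). Applied to $\|y\|^2$, (a) gives $\|u\|^2+\operatorname{tr}\Sigma\le2$.

Consider the compact convex set of pairs $(u',\Sigma')$ with $\|u'-u\|\le1$ and $0\preceq\Sigma'\preceq\tau I$. The directional derivative of the objective toward each such pair is non-negative. This derivative is a maximum, over the active indices, of affine functions of $(u',\Sigma')$. The minimax theorem therefore gives a probability vector $\lambda$ for which

$$2\big((H+\eta I)u+h\big)^T(u'-u)+\langle H,\Sigma'-\Sigma\rangle\ge0$$

on the whole set. Varying $u'$ proves (b).

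Varying $\Sigma'$ shows that $\Sigma$ minimizes $\langle H,\cdot\rangle$ subject to $0\preceq\Sigma\preceq\tau I$. In an eigenbasis of $H$, the diagonal entry of $\Sigma$ must then equal $\tau$ at every negative eigenvalue. As $\operatorname{tr}\Sigma\le2$, (c) follows. ■

By (b) and (c), outside a subspace of small dimension $u$ is a bounded linear function of $h$, and hence an affine function of $x$. It remains to choose that subspace, that function, and a vector replacing $\Sigma$ from lists that do not depend on $x$ or $y$.

## 3 Rank Reduction

We begin with $\Sigma$.

**Lemma 1** *One can efficiently construct $\mathcal C\subseteq\mathcal S$, with $\ln|\mathcal C|=O(\eta^{-2}\nu\ln\mu)$, such that every $\Sigma\in\mathcal S$ has a $\Sigma'\in\mathcal C$ satisfying $|\langle H,\Sigma'-\Sigma\rangle|\le9\eta$ for all $H\in\mathcal H$.*

**Proof.** It suffices to list vectors $(t_H)_{H\in\mathcal H}$ such that, for each $\Sigma\in\mathcal S$, one of them is within $4\eta$ of $(\langle H,\Sigma\rangle)_H$ in every coordinate. For each listed vector we then minimize $\max_H|\langle H,\Sigma'\rangle-t_H|$ over $\mathcal S$ to accuracy $\eta$, and put the solution in $\mathcal C$.

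If $\nu=\mu$, take a grid of mesh $\eta$ in $[-2,2]^{\mathcal H}$.

Otherwise, write $\hat H=H\oplus0$ and $X=\frac12\Sigma\oplus(1-\frac12\operatorname{tr}\Sigma)$. These matrices have order $n+1$, with $X\succeq0$ and $\operatorname{tr}X=1$. For symmetric $Y$ let

$$X_Y=\frac{e^Y}{\operatorname{tr}e^Y},\qquad \Phi(Y)=\ln\operatorname{tr}e^Y-\langle Y,X\rangle\ge0.$$

Start from $Y=0$. While some $H\in\mathcal H$ has $\langle\hat H,X-X_Y\rangle>2\eta$, add $\eta\hat H$ to $Y$. The Golden–Thompson inequality and $e^{\eta\hat H}\preceq I+\eta\hat H+\eta^2I$ give

$$\Phi(Y+\eta\hat H)-\Phi(Y)\le\eta\langle\hat H,X_Y-X\rangle+\eta^2<-\eta^2.$$

Hence the process stops within $\eta^{-2}\ln(n+1)$ steps. Since $\mathcal H=-\mathcal H$, we then have $|2\langle\hat H,X_Y\rangle-\langle H,\Sigma\rangle|\le4\eta$ for every $H$. So we may list the vectors $(2\langle\hat H,X_Y\rangle)_H$ for all sums $Y$ of at most that many terms $\eta\hat H$. ■

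Next we replace a covariance by a single vector, which must be nearly orthogonal to $M$ directions that are not yet known.

**Proposition 2** *One can efficiently construct a set $\mathcal G$ of vectors of norm at most $\sqrt2$, with*

$$\ln|\mathcal G|=O\big(\eta^{-2}(\ln M+\nu\ln\mu)\big),$$

*having the following property. For every $\Sigma\in\mathcal S$ and all $a_1,\dots,a_M$ of norm at most $4$, some $g\in\mathcal G$ satisfies*

$$|g^TH_ig-\langle H_i,\Sigma\rangle|=O(\eta),\qquad |a_i^Tg|\le8\eta,\qquad i=1,\dots,M.$$

**Proof.** By Lemma 1, it is enough to supply $2^{O(1/\tau)}$ vectors for each $\Sigma\in\mathcal C$.

Write $\Sigma=\sum_js_jv_jv_j^T$ with orthonormal $v_j$ and $0\le s_j\le\tau$. Collect the indices into groups, closing a group when its sum of eigenvalues reaches $\tau$. This gives $\Sigma=\Sigma_1+\dots+\Sigma_t$, with $t\le2/\tau+1$ and $\sigma_l:=\operatorname{tr}\Sigma_l\le2\tau$.

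For a group of $r$ indices, take signs $\xi_j$ from the first $r$ entries of a random row of a Sylvester–Hadamard matrix of order between $r$ and $2r$. Put $g_l=\sum_j\xi_j\sqrt{s_j}\,v_j$, summing over the group. Choose the rows independently for different groups. The $g_l$ are orthogonal, $\|g_l\|^2=\sigma_l$, and $\mathrm E(g_lg_l^T)=\Sigma_l$.

Let $Z_H=\sum_lg_l^THg_l-\langle H,\Sigma\rangle$. Since $\sum\sigma_l^2\le4\tau$, Hoeffding's lemma gives

$$\mathrm E\sum_{H\in\mathcal H}e^{\beta Z_H}\le\mu e^{2\beta^2\tau}.$$

Set $\beta=\eta/\tau$, and fix the rows one at a time without increasing the conditional expectation of this sum. Each term factors over the groups, so this takes polynomial time. We obtain fixed vectors $g_1,\dots,g_t$ with

$$|Z_H|\le\beta^{-1}\ln\mu+2\beta\tau\le3\eta\qquad(H\in\mathcal H). \tag{2}$$

Put all $2^t$ sums $g=\sum\pm g_l$ in $\mathcal G$. Each has $\|g\|^2=\operatorname{tr}\Sigma\le2$.

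Now let the $a_i$ be given, and choose these $t$ signs at random. Since $\sum_l(a_i^Tg_l)^2\le32\tau$,

$$\Pr(|a_i^Tg|>8\eta)\le2e^{-\eta^2/\tau}=\frac1{4M}.$$

The matrix $D=(g_l^TH_ig_{l'})_{l,l'}$ has $\|D\|\le2\tau$ and $\|D\|_F^2\le4\tau$. By the Hanson–Wright inequality, $|g^TH_ig-\operatorname{tr}D|=O(\eta)$ except with probability at most $1/(4M)$. All $2M$ estimates therefore hold together with probability at least $1/2$, and (2) completes the proof. ■

## 4 Affine Rules

We turn to the mean $u$. The next lemma locates the subspace in Proposition 1(c).

**Lemma 2** *One can efficiently construct $\mathcal N\subseteq\operatorname{conv}\mathcal H$, with $\ln|\mathcal N|=O(\eta^{-4}\nu\ln\mu)$, such that every $H\in\operatorname{conv}\mathcal H$ has an $\tilde H\in\mathcal N$ satisfying*

$$\|\tilde H-H\|\le3\eta^2,\qquad \tilde H\succeq(1-\eta^2)H.$$

*In particular, $\tilde H$ has no more negative eigenvalues than $H$.*

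**Proof.** Some average $H'$ of $s=O(\nu\eta^{-4})$ members of $\mathcal H$ satisfies $\|H'-H\|\le\eta^2$. If $\nu=\ln2n$, this follows by sampling and the matrix Hoeffding inequality. If $\nu=\mu$, round the weights of $H$ to multiples of $1/s$, keeping their sum equal to one. The error is at most $\mu/s$.

Let $\mathcal N$ consist of the matrices $\tilde H=(1-\eta^2)H'+\eta^2I$ for all averages $H'$ of $s$ members of $\mathcal H$. They belong to $\operatorname{conv}\mathcal H$ because $I\in\mathcal H$. The two inequalities follow from $\|\tilde H-H'\|\le2\eta^2$ and $H'\succeq H-\eta^2I$. ■

The set $\mathcal N$ is too large to supply the slopes of our rules, because the exponent would then gain a factor $\ln n$ at every stage. We obtain the slopes from a smaller set. Define

$$\phi(t):=\frac1{|t|+\eta},\qquad L:=\frac3{\eta^2}.$$

**Lemma 3** *One can efficiently construct a set $\mathcal U=-\mathcal U$ of real matrices of norm at most one, with $\ln|\mathcal U|=O(\eta^{-9}\ln\mu)$, such that for every $H\in\operatorname{conv}\mathcal H$ the matrix $\phi(H)$ is within $3\eta$ of $L\cdot\operatorname{conv}\mathcal U$.*

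**Proof.** Expand $\phi(t)=\sum_{j\ge0}\alpha_j\cos jt$ on $[-\pi,\pi]$. On $[0,\pi]$ the function is decreasing and convex, with $\phi'(0+)=-\eta^{-2}$. We have $0\le\alpha_0\le1/\eta$, and two integrations by parts give

$$|\alpha_j|\le\frac4{\pi\eta^2j^2}\qquad(j\ge1).$$

Thus $\sum|\alpha_j|\le L$, and the terms beyond $J=\lceil\eta^{-3}\rceil$ contribute at most $2\eta$.

Let $N=\lceil LJ/\eta\rceil$. With $\mathrm i=\sqrt{-1}$ and real parts taken entrywise, let $\mathcal U$ consist of the matrices

$$\pm\operatorname{Re}\big(e^{\mathrm iA_1/N}\cdots e^{\mathrm iA_r/N}\big),\qquad A_1,\dots,A_r\in\mathcal H,\quad 0\le r\le JN.$$

Each product is unitary, and $JN=O(\eta^{-9})$.

For $H=\sum\lambda_lH_l$, put $E=\sum\lambda_le^{\mathrm iH_l/N}$. Both $E$ and $e^{\mathrm iH/N}$ have norm at most one and lie within $1/(2N^2)$ of $I+\mathrm iH/N$. Telescoping gives $\|E^{jN}-e^{\mathrm ijH}\|\le j/N$. Consequently

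$$\Big\|\phi(H)-\sum_{j\le J}\alpha_j\operatorname{Re}E^{jN}\Big\|\le2\eta+\frac{LJ}N\le3\eta.$$

Expanding the power shows that $\operatorname{Re}E^{jN}\in\operatorname{conv}\mathcal U$. Since $\mathcal U=-\mathcal U$, the sum lies in $L\cdot\operatorname{conv}\mathcal U$. ■

These lemmas give the substitution theorem.

**Theorem 1** *Let $f_1,\dots,f_M$ be as in Section 2, and let $0<\delta\le1$. One can efficiently construct a set $\mathcal W$ of $n\times p$ matrices and a set $\mathcal V\subset\Re^n$, with all members of norm $O(\delta^{-2})$ and*

$$\ln|\mathcal W|=O(\delta^{-15}\ln\mu),\qquad \ln|\mathcal V|=O\big(\delta^{-15}(\ln M+\nu\ln\mu)\big),$$

*having the following property. For all $x,y\in\mathbb B$, there are $W\in\mathcal W$ and $w\in\mathcal V$ such that $y'=Wx+w$ satisfies*

$$\|y'\|^2\le1-\frac\delta{16},\qquad |f_i(x,y')-f_i(x,y)|\le\delta,\quad i=1,\dots,M.$$

**Proof.** We will take $\eta$ to be a small constant multiple of $\delta$.

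For each $\tilde H\in\mathcal N$ with $d\le2/\tau$ negative eigenvalues, take a cubic lattice of mesh $\eta/\sqrt d$ in the span of the corresponding eigenvectors. Keep its points of norm at most $3$, or just the origin if $d=0$. Rounding coordinates toward zero shows that these points form an $\eta$-net of the ball of radius $3$ in that subspace. By comparing volumes, their number is $O(1/\eta)^d$. Let $\mathcal Z$ be the union of these nets.

With $T=\lceil4L^2/\eta^2\rceil=O(\eta^{-6})$, define

$$\mathcal W=\Big\{\frac LT\sum_{l=1}^TU_lG_{i_l}\Big\},\qquad \mathcal V=\Big\{\frac LT\sum_{l=1}^TU_lc_{i_l}+u_0+g\Big\},$$

over all choices of $U_l\in\mathcal U$, $1\le i_l\le M$, $u_0\in\mathcal Z$ and $g\in\mathcal G$. There are at most $\mu$ distinct matrices $G_i$, so

$$|\mathcal W|\le(\mu|\mathcal U|)^T,\qquad |\mathcal V|\le(M|\mathcal U|)^T\,|\mathcal Z|\,|\mathcal G|.$$

This gives the stated sizes. All members have norm $O(L)$.

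Now fix $x,y\in\mathbb B$. Take $u,\Sigma,H,h$ from Proposition 1, and $\tilde H$ from Lemma 2. By Proposition 1(b),

$$u+\phi(\tilde H)h=\big[I-\phi(\tilde H)(\tilde H+\eta I)\big]u+\phi(\tilde H)(\tilde H-H)u. \tag{3}$$

The function $1-\phi(t)(t+\eta)$ takes values in $[0,2]$ and vanishes for $t\ge0$. So the first term on the right has norm at most $3$ and lies in the negative spectral subspace of $\tilde H$. That subspace has dimension at most $2/\tau$, and the term is therefore within $\eta$ of some $u_0\in\mathcal Z$. The second term has norm at most $\eta^{-1}\cdot3\eta^2\cdot\sqrt2\le5\eta$.

By Lemma 3, $-\phi(\tilde H)h$ is within $6\eta$ of the convex hull of the vectors $LUh_i(x)$, $U\in\mathcal U$. These have norm at most $2L$. By Maurey's lemma, $-\phi(\tilde H)h$ is within $7\eta$ of an average of $T$ of them. Thus (3) yields

$$\Big\|u-u_0-\frac LT\sum_{l=1}^TU_l(G_{i_l}x+c_{i_l})\Big\|\le13\eta. \tag{4}$$

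Apply Proposition 2 to $\Sigma$ and $a_i=H_iu+h_i(x)$, noting that $\|a_i\|\le\sqrt2+2<4$. For the resulting $g$, Proposition 1(a) gives

$$f_i(x,u+g)=f_i(x,u)+g^TH_ig+2a_i^Tg=f_i(x,y)+O(\eta).$$

By (4), some $y'=Wx+w$ is within $13\eta$ of $u+g$. Both vectors have norm $O(1)$. Hence, for an absolute constant $C_0\ge1$,

$$|f_i(x,y')-f_i(x,y)|\le C_0\eta\qquad\text{for all }i. \tag{5}$$

Finally, take $\eta=\delta/(16C_0)$, and apply (5) to $(1-\delta/8)y$ in place of $y$. Each $f_i(x,\cdot)$ is $6$-Lipschitz on $\mathbb B$, so the total error is at most $6\delta/8+\delta/16<\delta$. Since $\|y\|^2$ is one of the $f_i$, we also have $\|y'\|^2\le(1-\delta/8)^2+\delta/16\le1-\delta/16$. ■

In the language of recourse, Theorem 1 says that an arbitrary policy $y(x)$ can be imitated by a piecewise affine policy. The possible pieces can be listed from the constraint data alone.

## 5 Approximation Analysis

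We return to (MP). A *position after stage $j$* is a vector $z=(x_1;\dots;x_j)$ with every block in $\mathbb B$. Call a quadratic *normalized* if its coefficients satisfy the two norm bounds in (1).

Working backward, we construct a list $\mathcal Q_j$ of normalized quadratics on these positions, a tolerance $\delta_j$, and a set $\mathcal R_j$ of affine rules for stage $j$. Start with

$$\mathcal Q_k=\{q_1,\dots,q_m\},\qquad \delta_k=\frac{\epsilon}{2k}.$$

Suppose $\mathcal Q_j$ and $\delta_j$ are known. Let $z$ be a position after stage $j-1$, and put $x=z/\sqrt k\in\mathbb B$. The functions

$$\big(q(z,y)-q(z,0)\big)/\sqrt k,\qquad q\in\mathcal Q_j,$$

have the form required in Section 2. Enlarge their list as described there, and apply Theorem 1 with $\delta=\delta_j/(2\sqrt k)$. Let $\mathcal R_j$ consist of the rules

$$r(z)=Wz/\sqrt k+w,\qquad W\in\mathcal W,\ w\in\mathcal V,$$

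and let $R=O(\delta^{-2})$, $R\ge1$, bound all $\|W\|$ and $\|w\|$. Define

$$\mathcal Q_{j-1}=\Big\{\frac{q(z,r(z))}{3R^2},\ \frac{\|r(z)\|^2}{3R^2}\ :\ q\in\mathcal Q_j,\ r\in\mathcal R_j\Big\},\qquad \delta_{j-1}=\frac{\delta}{48R^2}.$$

These quadratics are normalized. Indeed, the linear part of $z\mapsto(z;r(z))$ has norm at most $\sqrt2R$. Before division by $3R^2$, their matrices therefore have norm at most $2R^2$, and their vectors have norm at most $\sqrt2R(R+1)\le3R^2$.

Call two positions after stage $j$ *close* if every member of $\mathcal Q_j$ differs on them by at most $\delta_j$. This relation is reflexive and symmetric.

**Lemma 4** *Let $z,z'$ be close positions after stage $j-1$. For every $y\in\mathbb B$, there is an $r\in\mathcal R_j$ such that $r(z')\in\mathbb B$ and the positions $(z;y)$ and $(z';r(z'))$ are close.*

**Proof.** Theorem 1 gives a rule with $\|r(z)\|^2\le1-\delta/16$ and $|q(z,r(z))-q(z,y)|\le\delta_j/2$ for all $q\in\mathcal Q_j$. Passing from $z$ to $z'$ changes $\|r(\cdot)\|^2$ and each $q(\cdot,r(\cdot))$ by at most $3R^2\delta_{j-1}=\delta/16$. Both conclusions follow. ■

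Our algorithm solves, by exhaustive search, the finite game in which the moves at stage $j$ from position $z$ are the points $r(z)\in\mathbb B$ with $r\in\mathcal R_j$. By Lemma 4, there is always such a move.

**Theorem 2** *There is an absolute constant $C$ with the following property. Assume (1), let $0<\epsilon\le1$, and put*

$$\Gamma=(2/\epsilon)^{C^k},\qquad \bar\nu=\min\{\ln2n,\ (2m)^\Gamma\}.$$

*In time $(2m)^{\Gamma\bar\nu}n^{O(1)}$, the algorithm computes $v^*$ within $\epsilon$. In the same time it finds, at any position, a move that loses at most $\epsilon/k$ against optimal play. Hence either player can secure a payoff no worse than $v^*$ by more than $\epsilon$, against an unrestricted opponent.*

**Proof.** Let $v_j(z)$ be the value of (MP) from a position $z$ after stage $j$, and let $\tilde v_j(z)$ be the value of the finite game from there. We claim that

$$|v_j(z)-\tilde v_j(z')|\le\delta_k\qquad\text{whenever }z,z'\text{ are close.} \tag{6}$$

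For $j=k$, this is the Lipschitz condition on $F$. Suppose (6) holds for $j$, and stage $j$ is a maximization. Let $z,z'$ be close positions after stage $j-1$. Applying Lemma 4 to an optimal move $y$ at $z$ gives

$$v_{j-1}(z)=v_j(z;y)\le\tilde v_j(z';r(z'))+\delta_k\le\tilde v_{j-1}(z')+\delta_k.$$

Conversely, let $y'$ be an optimal move of the finite game at $z'$. Lemma 4, with $z$ and $z'$ exchanged, gives $y\in\mathbb B$ such that $(z;y)$ and $(z';y')$ are close. Thus

$$\tilde v_{j-1}(z')=\tilde v_j(z';y')\le v_j(z;y)+\delta_k\le v_{j-1}(z)+\delta_k.$$

A minimization is symmetric, so (6) follows by induction.

At the empty position, (6) gives $|v^*-\tilde v_0|\le\epsilon$. Using (6) with $z=z'$ before and after a move shows that an optimal move of the finite game loses at most $2\delta_k=\epsilon/k$.

It remains to count. Let $M_j=|\mathcal Q_j|$, and let $\mu_j$ be the number of distinct quadratic parts in $\mathcal Q_j$. The quadratic part of $q(z,r(z))$ depends on $W$ but not on $w$. Therefore, with the sets $\mathcal W,\mathcal V$ of stage $j$,

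$$\mu_{j-1}\le(\mu_j+1)|\mathcal W|,\qquad M_{j-1}\le(M_j+1)|\mathcal W||\mathcal V|.$$

Put $\beta_j=2k/\delta_j$. By Theorem 1, there is an absolute constant $C_1$ such that

$$\beta_{j-1}\le\beta_j^{C_1},\qquad \ln2\mu_{j-1}\le\beta_j^{C_1}\ln2\mu_j,$$

$$\max\{\ln2M_{j-1},\ \ln|\mathcal R_j|\}\le\beta_j^{C_1}\big(\ln2M_j+\min\{\ln2n,\mu_j\}\ln2\mu_j\big).$$

Since $\beta_k=4k^2/\epsilon$, the first inequality gives $\prod_j\beta_j^{C_1}\le\Gamma_0:=(2/\epsilon)^{C_2^k}$ for an absolute constant $C_2$. The second then gives $2\mu_j\le(2m)^{\Gamma_0}$. By the third, every $\ln2M_j$ and $\ln|\mathcal R_j|$ is

$$O\big(k\,\Gamma_0^2\,\min\{\ln2n,(2m)^{\Gamma_0}\}\,\ln2m\big).$$

All the lists are constructed efficiently, and the game tree has at most $\prod_j|\mathcal R_j|$ leaves. Taking $C$ large enough proves the time bound. ■

After increasing $C$, the time is at most $(2m)^{\Gamma\ln2n}$, as stated in the introduction. If $m$ is fixed along with $k$ and $\epsilon$, the number of rules is bounded independently of the dimension. The time is then a polynomial in $n$ whose degree does not depend on these parameters.

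**Corollary 1** *Consider a sentence with $k$ existential or universal quantifiers over unit balls, followed by an AND/OR circuit in $m$ atoms $q_i(z)\ge0$ with normalized $q_i$. In the time of Theorem 2, multiplied by the size of the circuit, one can correctly assert either that the sentence is false, or that it becomes true when every atom is relaxed to $q_i(z)\ge-2\epsilon$.*

**Proof.** Obtain $F$ by replacing AND with min and OR with max. All extrema are attained, so the sentence is true exactly when $v^*\ge0$. The relaxed sentence is true exactly when $v^*\ge-2\epsilon$. Compare the computed value with $-\epsilon$. ■

## 6 Convex quadratic constraints

Now let each player have a feasible set of the kind studied in [28],

$$K_j=\{x:\ \|A_{ji}x+b_{ji}\|^2\le1,\ i=1,\dots,m\},$$

and let $q$ be any quadratic function. Consider

$$\text{(MQP)}\qquad v^*:=\operatorname*{opt}_{x_1\in K_1}\ \cdots\ \operatorname*{opt}_{x_k\in K_k}\ q(x_1,\dots,x_k).$$

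Write $\bar q$ and $\underline q$ for the maximum and minimum of $q$ on $K_1\times\dots\times K_k$.

**Theorem 3** *Suppose we are given coordinates and a number $\rho\ge1$ such that $\rho^{-1}\mathbb B\subseteq K_j\subseteq\mathbb B$ for every $j$. For $0<\epsilon\le1$, one can compute the value of (MQP) within $\epsilon(\bar q-\underline q)$. One can also compute, for either player, exactly feasible moves that secure the value up to this error. The time is that of Theorem 2 with $\Gamma=(2\rho/\epsilon)^{C^k}$, for an absolute constant $C$.*

**Proof.** Discard constraints with $A_{ji}=0$. For the others, $\|b_{ji}\|<1$ because the origin is an interior point. Each can therefore be written as

$$\psi_{ji}(x):=x^TP_{ji}x+2p_{ji}^Tx\le1,\qquad P_{ji}\succeq0.$$

Evaluating at $\pm x$ with $\|x\|=1/\rho$ shows that $\psi_{ji}/\rho^2$ is normalized. In the same way, if $q(z)=z^TQz+2c^Tz+d$, then

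$$\sigma:=\max\{\|Q\|,\|c\|\}\le\rho^2(\bar q-\underline q).$$

We may assume $\sigma>0$. On the product of the unit balls, $q/\sigma$ is Lipschitz in each block with constant $\Lambda=4\sqrt k$.

Let $\theta_j(x)=\max\{0,\max_i\psi_{ji}(x)-1\}$. Since $\psi_{ji}$ is convex and vanishes at zero, every $x\in\mathbb B$ satisfies

$$\pi_j(x):=\frac{x}{1+\theta_j(x)}\in K_j,\qquad \|\pi_j(x)-x\|\le\theta_j(x). \tag{7}$$

Consider the game on the unit balls with payoff

$$q(z)/\sigma+\Lambda\sum_js_j\theta_j(x_j),$$

where $s_j=-1$ at a maximization and $s_j=1$ at a minimization.

Optimizing $q/\sigma$ over $K_{j+1},\dots,K_k$ leaves a function that is $\Lambda$-Lipschitz in $x_j$. By (7), adding the penalty for stage $j$ to this function makes $\pi_j(x_j)$ at least as good as $x_j$ for the mover. Backward induction shows that the value of the penalized game from any position equals the constrained value of $q/\sigma$ from that position, plus the penalties already incurred. In particular, its initial value is $v^*/\sigma$, and applying $\pi_j$ to a move never harms the mover.

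The penalized payoff is a function of at most $km+1$ normalized quadratics, with Lipschitz constant $L'=1+k\Lambda\rho^2$. Divide it by $L'$, apply Theorem 2 with accuracy $\epsilon/(\rho^2L')$, and apply $\pi_j$ to each move found. The error in the original units is at most $\sigma\epsilon/\rho^2\le\epsilon(\bar q-\underline q)$. ■

When $m$ is unbounded, some restriction on the sets is needed unless NP has quasi-polynomial algorithms, since one stage over a cube already contains Max-Cut. For fixed $m$, roundness is automatic. Zhang and Xia [29] show that a bounded, strictly feasible system of $m$ convex quadratic inequalities lies between two homothetic ellipsoids about its analytic center, with dilation factor $m$. Their bounds at approximate centers give a factor at most $2m$ at a sufficiently accurate center. Taking $\rho=2m$ gives the following.

**Corollary 2** *Suppose each $K_j$ is bounded and strictly feasible. Once approximate analytic centers have been computed, the conclusions of Theorem 3 hold in time $f(k,m,\epsilon)\,n^{O(1)}$ for a computable function $f$, with no further condition on the $K_j$.* ■

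## 7 Lower bounds

We finish by showing that the quasi-polynomial time in Theorem 2 cannot be avoided, even for one stage. These bounds concern (MP) with general $F$. We do not claim that Theorem 3 is optimal.

**Proposition 3** *For $k=1$, $m=n$ and $\epsilon=1/5$, any deterministic or bounded-error randomized algorithm for (MP) that accesses $F$ only by evaluation needs $n^{\Omega(\ln n)}$ evaluations.*

**Proof.** Let $n$ be large, $t=\lfloor\frac14\log_2n\rfloor$ and $N=\lfloor\sqrt n\rfloor$. A greedy choice gives at least $N^{t/2}2^{-t}=n^{\Omega(\ln n)}$ words in $\{1,\dots,N\}^t$, any two of which differ in at least $t/2$ places. Arrange $tN\le n$ coordinates in $t$ blocks of length $N$. For a word $a$, let $x_a$ be the unit vector with entry $t^{-1/2}$ in position $a_l$ of block $l$, for each $l$.

Let $q_1,\dots,q_n$ be diagonal forms with independent random signs as coefficients. For distinct words $a,a'$, each form satisfies $q_i(x_a)-q_i(x_{a'})\ge1$ with probability at least $4^{-t}\ge n^{-1/2}$. There are at most $n^t$ pairs, and $n^te^{-\sqrt n}<1$. So the forms can be fixed to make the vectors $\xi_a=(q_i(x_a))_i$ pairwise at least $1$ apart in the maximum norm.

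The functions $F_a(\xi)=\max\{0,\frac12-\|\xi-\xi_a\|_\infty\}$ are positive on disjoint sets. Each gives $v^*=1/2$, whereas $F=0$ gives $v^*=0$. Distinguishing $F=0$ from a random $F_a$ takes a number of evaluations proportional to the number of words. ■

For explicit $F$ we use the Satisfiability Hypothesis of Stearns and Hunt [24]. It is equivalent to the statement that, for every $\alpha>0$, 3SAT formulas of size $s$ cannot be decided in time $2^{O(s^{1-\alpha})}$ [19, Lemma 2.1]. Our reduction adapts the free games of [1] and the partition argument of [3].

**Proposition 4** *Under the Satisfiability Hypothesis, there is an $\epsilon>0$ such that, for every $0<\alpha<1$, no algorithm approximates (MP) within $\epsilon$ in time $\exp(O((\ln S)^{2-\alpha}))$, where $S$ is the input size. This holds for $k=1$ and $F$ given by a formula of maxima and linear combinations.*

**Proof.** Dinur's nearly linear PCP theorem [12], in its usual bounded-degree bipartite form, turns a formula of size $s_0$ into a constraint graph with $s=s_0(\ln s_0)^{O(1)}$ edges. The alphabet and the degree bound $d$ are constant, and there are no isolated vertices. If the formula is satisfiable, some labeling satisfies every edge. Otherwise every labeling violates a fraction at least $\gamma>0$ of the edges.

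Put $t=\lceil\sqrt s\rceil$, and split the left vertices into $t$ groups of size at most $t$. Insert the right vertices one at a time into $t$ groups. Avoid any group that already has $3t$ vertices, and any group that already has at least $3d^2$ edges to a left group adjacent to the new vertex. Each condition excludes at most $t/3$ groups, so this is always possible.

Every pair of groups now spans at most $4d^2$ edges. In the unsatisfiable case, every labeling therefore violates an edge in a fraction at least $\gamma'=\gamma/(16d^2)$ of the $t^2$ pairs.

Use a variable $x_{I,a}$ for each left group $I$ and each labeling $a$ of it, and put $p_I=\sum_ax_{I,a}^2$. For a labeling $b$ of a right group $J$, let $q_{J,b}$ be the sum of $x_{I,a}^2$ over those $(I,a)$ for which $a,b$ satisfy all edges between $I$ and $J$. Maximize over $\mathbb B$ the function

$$\frac1t\sum_J\max_bq_{J,b}(x)-\max_{\xi\in\{-1,1\}^t}\sum_I\xi_I\Big(p_I-\frac1t\Big). \tag{8}$$

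Half of (8) is a payoff satisfying (1), and $S=2^{O(t)}$.

The subtracted term equals $\sum_I|p_I-1/t|$. We can adjust the squared coordinates to make every $p_I=1/t$, changing them by exactly this amount in total. Doing so does not decrease (8). The first term is convex in the squared coordinates, so some maximizer then uses a single labeling in each left group.

The maximum of (8) is thus the largest fraction of pairs of groups satisfied by a labeling. It is either $1$ or at most $1-\gamma'$. With $\epsilon=\gamma'/5$, an algorithm with the stated running time would decide the formula in time $2^{O(s^{1-\alpha/2})}$, contrary to the hypothesis. ■

## References

[1] S. Aaronson, R. Impagliazzo and D. Moshkovitz, AM with multiple Merlins, *Proc. IEEE Conference on Computational Complexity* (2014) 44–55.

[2] C. Argoty, The model theory of modules of a $C^*$-algebra, *Archive for Mathematical Logic* 52 (2013) 525–541.

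[3] Y. Babichenko, C. Papadimitriou and A. Rubinstein, Can almost everybody be almost happy?, *Proc. ITCS* (2016) 1–9.

[4] B. Barak, P. Kothari and D. Steurer, Quantum entanglement, sum of squares, and the log rank conjecture, *Proc. STOC* (2017).

[5] A. Barvinok, Feasibility testing for systems of real quadratic equations, *Discrete and Computational Geometry* 10 (1993) 1–13.

[6] A. Ben-Tal, A. Goryashko, E. Guslitzer and A. Nemirovski, Adjustable robust solutions of uncertain linear programs, *Mathematical Programming* 99 (2004) 351–376.

[7] D. Bertsimas and V. Goyal, On the power and limitations of affine policies in two-stage adaptive optimization, *Mathematical Programming* 134 (2012) 491–531.

[8] D. Bienstock, A note on polynomial solvability of the CDT problem, *SIAM Journal on Optimization* 26 (2016) 488–498.

[9] F. Brandão and A. Harrow, Estimating operator norms using covering nets, arXiv:1509.05065, 2015.

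[10] E. Campbell, Random compiler for fast Hamiltonian simulation, *Physical Review Letters* 123 (2019) 070503.

[11] A. Deligkas, J. Fearnley, T. Melissourgos and P. Spirakis, Approximating the existential theory of the reals, *Journal of Computer and System Sciences* 125 (2022) 106–128.

[12] I. Dinur, The PCP theorem by gap amplification, *Journal of the ACM* 54(3) (2007), Article 12.

[13] M. Fu, Z.-Q. Luo and Y. Ye, Approximation algorithms for quadratic programming, *Journal of Combinatorial Optimization* 2 (1998) 29–50.

[14] S. Gao, J. Avigad and E. Clarke, Delta-decidability over the reals, *Proc. LICS* (2012) 305–314.

[15] W. Gay, F. Granha Jeronimo, L. Liu, I. Leigh, P. Wu and H. Xu, PureSuperQMA(exp) = BellPureSymQMA(poly) = QMA via dimension-free bosonic argmax, arXiv:2609.11854, 2026.

[16] D. Grigoriev and D. Pasechnik, Polynomial-time computing over quadratic maps I: sampling in real algebraic sets, *Computational Complexity* 14 (2005) 20–52.

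[17] Y. Hsia, S. Wang and Z. Xu, Improved semidefinite approximation bounds for nonconvex nonhomogeneous quadratic optimization with ellipsoid constraints, *Operations Research Letters* 43 (2015) 378–383.

[18] J. R. Lee, P. Raghavendra and D. Steurer, Lower bounds on the size of semidefinite programming relaxations, *Proc. STOC* (2015) 567–576.

[19] MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li and J. Lynch, ETH is dead, long live SH, arXiv:2611.02650, 2026.

[20] A. Nemirovski, C. Roos and T. Terlaky, On maximization of quadratic form over intersection of ellipsoids with common center, *Mathematical Programming* 86 (1999) 463–473.

[21] G. Pisier, Remarques sur un résultat non publié de B. Maurey, *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

[22] J. Renegar, On the computational complexity and geometry of the first-order theory of the reals, Parts I–III, *Journal of Symbolic Computation* 13 (1992) 255–352.

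[23] M. Rudelson and R. Vershynin, Hanson–Wright inequality and sub-gaussian concentration, *Electronic Communications in Probability* 18 (2013), no. 82.

[24] R. E. Stearns and H. B. Hunt III, Power indices and easier hard problems, *Mathematical Systems Theory* 23 (1990) 209–225.

[25] J. A. Tropp, User-friendly tail bounds for sums of random matrices, *Foundations of Computational Mathematics* 12 (2012) 389–434.

[26] P. Tseng, Further results on approximating nonconvex quadratic optimization by semidefinite programming relaxation, *SIAM Journal on Optimization* 14 (2003) 268–283.

[27] V. Weispfenning, The complexity of linear problems in fields, *Journal of Symbolic Computation* 5 (1988) 3–27.

[28] Y. Ye, Approximating global quadratic optimization with convex quadratic constraints, *Journal of Global Optimization* 15 (1999) 1–17.

[29] T. Zhang and Y. Xia, Sharp Dikin ellipsoid bounds at the analytic center of convex quadratic inequalities, arXiv:2612.34341, 2026.
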